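# High-Dimensional Single-Index Models: Exact Minimax Constants and Exponents for Link Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the link function of a Gaussian single-index model can be estimated when the dimension is proportional to the sample size. If the $m$th derivative of the link is bounded by $L$, the local minimax error in the supremum norm is
$$(1+o(1))\,F_mL\Big(\frac{\sqrt{1-q^2}\,\operatorname{arcosh}(1/q)}{2\log n}\Big)^{m/2},$$
where $F_m$ is Favard's constant and $q$ is the Bayes-optimal overlap for the coefficient vector. In binary choice models whose latent error has a Gaussian component, the error is a power of $n$, and we find the exact exponent. Both formulas hold for all but countably many aspect ratios, and both are attained without knowledge of the response law.

## 1. Introduction

Suppose that $(X_i,y_i)$, $i=1,\dots,n$, are independent and satisfy
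$$X_i\sim\mathcal N(0,I_p),\qquad y_i\mid X_i\sim P(\cdot\mid\beta^\top X_i),\qquad\|\beta\|=1.\tag{1}$$
The coefficient $\beta$ and the Markov kernel $P$, called the *channel*, are unknown. Responses lie in a closed set $\mathcal Y\subset\mathbb R$ with at least two points. The target is the link $g_P(x)=\int y\,P(dy\mid x)$ on an interval $[a,b]$. Linear, Poisson and binary regression are special cases, and any known covariance reduces to (1) by whitening. Throughout, $p/n\to\kappa\in(0,\infty)$.

In this regime $\beta$ generally cannot be estimated consistently. Nevertheless, Sawaya, Uematsu and Imaizumi (2024, Theorem 1) estimate an $m$-times differentiable link with error $O_p((\log n)^{-m/2})$. They regard a debiased ridge prediction as the index plus Gaussian noise, and apply kernel deconvolution. Their theorem assumes that these noise variables are jointly independent. For optimality they appeal to Fan and Truong (1993), whose lower bound concerns an observer who sees only the noisy indices and the responses.

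This leaves three questions.

1. *What is the smallest error, including its constant, for an estimator that may use the whole design matrix?*
2. *Can that error be attained without knowing the channel, and without the independence hypothesis?*
3. *For smoother links, which power of $n$ replaces the logarithm?*

The contributions of this paper are as follows.

- *Exact constant.* Theorem 1 gives upper and lower bounds that agree to a factor $1+o(1)$. One estimator attains the upper bound around every admissible channel.
- *Exact exponent.* Theorem 2 finds the polynomial minimax rate for a nonparametric extension of the probit model. The exponent depends on $\kappa$ and on the channel.
- *Indistinguishability.* Theorem 6 gives the condition, behind both lower bounds, under which a change of link cannot be detected from the full data.

### 1.1. Optimal Overlap in High Dimensions

Let $Z,Z'$ be standard normal and $y\sim P(\cdot\mid Z)$, with $Z'$ independent of $(Z,y)$. Writing $I(\cdot\,;\cdot)$ for mutual information, put
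$$I_P(q)=I\big(y;\sqrt qZ+\sqrt{1-q}Z'\big),\qquad\Phi_{P,\kappa}(q)=I_P(q)+\tfrac\kappa2\{q+\log(1-q)\}.$$
When $I_P(1)<\infty$, let $q_-(P,\kappa)$ and $q_+(P,\kappa)$ be the smallest and largest maximizers of $\Phi_{P,\kappa}$ on $[0,1)$. They coincide for all but countably many $\kappa$ (Lemma 8). This is the formula of Barbier et al. (2019) for a Gaussian prior. In their setting, the maximizer is the best squared cosine with $\beta$ achievable when $P$ is known.

### 1.2. Related Works

The closest work is Sawaya et al. (2024), which builds on the observable adjustments of Bellec (2022). We take from it the plan of estimating the index, calibrating its error and deconvolving. Our calibration is a moment method in the manner of Dicker (2014).

Efromovich (1997) and Butucea and Tsybakov (2004) find exact constants in density deconvolution with a given supersmooth error. In (1) no error law is given, and its optimal size is part of the problem. Hermite expansions are used for deconvolution by Wager (2015) and for sparse single-index models by Eftekhari et al. (2021). Kamilov et al. (2014) study adaptation to parametric channels.

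Concentration of the posterior overlap is studied by Barbier and Panchenko (2020). Chen and El Alaoui (2026) prove large deviation principles in particular classification models. We need an exponential tail for general finite-alphabet channels that vary with $n$. Its proof borrows the idea of the blowing-up method (Ahlswede et al., 1976) and a counting argument of Kővári et al. (1954). The averaging over sample sizes in Proposition 4 follows the idea of the pinning lemma (Montanari, 2008).

### 1.3. Notation

Write $[n]=\{1,\dots,n\}$, $\langle f,h\rangle=\int fh\,dx$, $\mathcal Ff(\xi)=\int f(x)e^{-\mathrm i\xi x}dx$ and $\alpha(P)=\mathbb E[yZ]$. Let
$$U_\rho f(x)=\mathbb Ef\big(\rho x+\sqrt{1-\rho^2}Z'\big),\qquad\Psi_r(f)=\mathbb E[f(Z_1)f(Z_2)],$$
where $Z_1,Z_2$ are standard normal with correlation $r$. Then $U_\rho U_{\rho'}=U_{\rho\rho'}$, and $\Psi_r(f)=\mathbb E(U_{\sqrt r}f(Z))^2$ for $r\ge0$.

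For two channels, $d(P,P')$ and $\mathrm{tv}(P,P')$ are the infima of $\mathbb E|y-y'|$ and $\mathbb P(y\ne y')$ over couplings with a common index $Z$. The orthonormal Hermite functions in $L^2(dx)$ are denoted by $h_k$. The constants $c,C$ may change from line to line.

### 1.4. Organization

Section 2 constructs the estimator, and Section 3 states the main theorems. Section 4 gives the intermediate results. Section 5 treats other pilots, and Section 6 discusses limitations. All proofs are in the appendices.

## 2. Statistical Estimation Procedure

Fix a bounded open interval $\Omega\supset[a,b]$. We treat two cases together. In the *smooth case*, the link has $m\ge1$ derivatives on $\Omega$, and we set $\tau=1$ and $M=(\log n)^{m+1}$. In the *analytic case*, responses are binary, the link has the form $U_\tau f$ with $\tau\in(0,1)$ known, and we set $M=1$.

Put $n_0=\lfloor n/\log n\rfloor$ and $\iota_n=1/\log\log n$. Split the sample into $\mathcal I_0=[n-4n_0]$ and four blocks $\mathcal I_1,\dots,\mathcal I_4$ of size $n_0$. Let $\bar y_i$ be $y_i$ clipped to $[-M,M]$, and let
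$$v(\mathcal I)=|\mathcal I|^{-1}\sum_{i\in\mathcal I}\bar y_iX_i.$$
To *select on $\mathcal I$* from a list of unit vectors means to take the first maximizer of $u^\top v(\mathcal I)$.

### 2.1. Index Estimation

For $k\in\mathbb N$, let $y^{[k]}$ be obtained by clipping $y$ to $[-k,k]$, adding an independent $\mathrm{Unif}[0,1/k)$ variable, and rounding down to $\mathcal A_k=k^{-1}\mathbb Z\cap[-k,k]$. The resulting channels satisfy
$$\mathrm{tv}(P^{[k]},P'^{[k]})\le k\,d(P,P').\tag{2}$$
A *step channel* has a finite alphabet, and its probabilities are positive, rational and piecewise constant, with finitely many rational breakpoints. For a fixed alphabet these channels form a countable $\mathrm{tv}$-dense set.

A *template* consists of $k,\ell\in\mathbb N$, rational $\delta,\gamma\in(0,1/2)$ and a step channel $Q$ on $\mathcal A_k$. It produces one unit vector as follows.

1. Consider every $N\le(1-\delta)n$, and every label vector in $\mathcal A_k^N$ that differs from $(y_i^{[k]})_{i\le N}$ in at most $\gamma N$ places.
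2. For each, draw $\ell$ vectors from the posterior given these labels and $X_1,\dots,X_N$, under channel $Q$ and prior $\mathcal N(0,I_p/p)$. Add their $2^\ell$ normalized signed sums to a list.
3. Select from the list on $\{i\in\mathcal I_0:i>(1-\delta)n\}$. If this set is empty, skip the template.

Enumerate the templates, run the first $n$, and select among their outputs on $\mathcal I_1$. Call the result $u$, and put $\mu=u^\top\beta$. With independent standard normal $Z_i'$, the estimated index is
$$W_i=(1-\iota_n)u^\top X_i+\sqrt{1-(1-\iota_n)^2}\,Z_i',\qquad i\in\mathcal I_4.$$
The added noise keeps its correlation with the true index at most $1-\iota_n$.

### 2.2. Inferential Parameter Estimation

Let $\hat\mu$ be $u^\top v(\mathcal I_2)/|v(\mathcal I_2)^\top v(\mathcal I_3)|^{1/2}$, clipped to $[\iota_n,1]$. Set $\hat\rho=\tau(1-\iota_n)\hat\mu$.

### 2.3. Link Estimation

For $q\in(0,1)$, define the *basis at $q$* by
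$$\theta=\operatorname{arcosh}(1/q),\qquad\omega=(1-q^2)^{-1/4},\qquad\psi_k(x)=\sqrt\omega\,h_k(\omega x),$$
$$\lambda_k=\omega^2(2k+1),\qquad\nu_k=\sqrt{(1+e^{-2\theta})/(4\pi)}\;e^{-k\theta}.$$
Using the basis at $\hat\rho^2$, put $K=\lfloor(1-\iota_n)(\log n)/\theta\rfloor$ and
$$\hat c_k=\frac1{n_0\nu_k}\sum_{i\in\mathcal I_4}\bar y_i\,U_{\hat\rho}\psi_k(W_i),\qquad\check f=\sum_{k=0}^K\hat c_k\psi_k.$$
In the analytic case the estimator is $\hat g=U_\tau\check f$.

The smooth case uses Favard's constant
$$F_m=\frac4\pi\sum_{j\ge0}\Big(\frac{(-1)^j}{2j+1}\Big)^{m+1},\qquad F_1=\frac\pi2,\quad F_2=\frac{\pi^2}8.$$
By a classical theorem (Krein, 1938; see Akhiezer, 1956, Chapter V), there is a real $G\in L^1(\mathbb R)$ with $\|G\|_1=F_m$ and $\mathcal FG(\xi)=(\mathrm i\xi)^{-m}$ for $|\xi|\ge1$. Define
$$\mathcal S_Tf(x)=\frac1{2\pi}\int_{-T}^T\big\{1-(\mathrm i\xi/T)^m\mathcal FG(\xi/T)\big\}\mathcal Ff(\xi)e^{\mathrm i\xi x}d\xi.$$
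Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $[a,b]$. The estimator is $\hat g=\mathcal S_T(\chi\check f)$, with $T^2=(1-\iota_n)\lambda_K$.

## 3. Main Theoretical Results

**Assumption 1 (Moments and identification).** We have $\mathbb Ey^2\le B$, $\alpha(P)\ge1/B$, and $\mathbb E[y^2\mid Z=x]\le B$ for almost every $x\in\Omega$.

Every nondecreasing nonconstant link has $\alpha(P)>0$. Monotonicity itself is not required.

**Assumption 2 (Regularity of the link).** In the smooth case, $g_P^{(m-1)}$ is $L$-Lipschitz on $\Omega$, where $L>0$. In the analytic case, $\mathcal Y=\{0,1\}$ and $g_P=U_\tau f$ for a measurable $f:\mathbb R\to[0,1]$.

The analytic case contains $y=1\{\beta^\top X+\sigma Z'+V>0\}$, where the law of the independent error $V$ is arbitrary and $\tau=(1+\sigma^2)^{-1/2}$.

Let $\mathcal P$ be the class of channels satisfying Assumptions 1 and 2. We measure risk near a fixed $P_0\in\mathcal P$.

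**Assumption 3 (Center).** The channel $P_0$ satisfies Assumption 1 with some $B_0<B$, and $I_{P_0}(1)<\infty$.

The information condition holds for all binary responses and for additive Gaussian noise. Write $q_\pm=q_\pm(P_0,\kappa)$, so that $0<q_-\le q_+<1$. For an estimator $\tilde g$, define
$$\mathsf R_n(\tilde g,t,\eta)=\sup_{P\in\mathcal P:\,d(P,P_0)\le\eta}\ \sup_{\|\beta\|=1}\ \mathbb P_{P,\beta}\Big(\sup_{[a,b]}|\tilde g-g_P|>t\Big).$$

### 3.1. Exact Constant for Smooth Links

Put
$$\Lambda(q)=\tfrac12\sqrt{1-q^2}\,\operatorname{arcosh}(1/q),\qquad e_n(q)=F_mL\Big(\frac{\Lambda(q)}{\log n}\Big)^{m/2}.$$

**Theorem 1.** *Consider the smooth case under Assumptions 1–3. For every $\varepsilon\in(0,1)$,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathsf R_n\big(\hat g,(1+\varepsilon)e_n(q_-),\eta\big)=0,\tag{3}$$
*and, for every $\eta>0$,*
$$\lim_{n\to\infty}\inf_{\tilde g}\mathsf R_n\big(\tilde g,(1-\varepsilon)e_n(q_+),\eta\big)=1.\tag{4}$$
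*For all but countably many $\kappa$, we have $q_-=q_+$.*

The infimum covers all randomized estimators, including those that know $P_0$. The estimator $\hat g$ uses none of $P_0$, $B$ and $L$. The alternatives that prove (4) can be taken arbitrarily close to $g_{P_0}$ in $C^{m-1}(\Omega)$. Hence, for $m\ge2$, adding a constraint $\inf_\Omega g'>c$ satisfied by $P_0$ does not change the result.

For comparison, take a pilot with squared cosine $q$. The bandwidth condition of Sawaya et al. (2024) admits squared frequencies below $q\log n/\{2(1-q)\}$, whereas we reach $\log n/\Lambda(q)$. Since $\theta\le\sinh\theta$ gives $\Lambda(q)<(1-q)/q$, our cutoff is higher even with the same pilot. For $y=Z+\mathcal N(0,1)$ and $\kappa=1$, we have $q_\pm=(3-\sqrt5)/2$, and the two quantities are about $0.31\log n$ and $1.34\log n$.

### 3.2. Exact Exponent for Analytic Links

Put
$$\Gamma(q)=\frac{\operatorname{artanh}\big((1-\tau^2)/\sqrt{1-\tau^4q^2}\big)}{\operatorname{arcosh}\big(1/(\tau^2q)\big)}.$$
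This function is increasing, and the half-angle formula for $\tanh$ gives $\Gamma(1)=1/2$.

**Theorem 2.** *Consider the analytic case under Assumptions 1–3. For every $\varepsilon>0$, statement (3) holds with threshold $n^{-\Gamma(q_-)+\varepsilon}$, and statement (4) holds with threshold $n^{-\Gamma(q_+)-\varepsilon}$.*

Thus the local minimax error is $n^{-\Gamma(q)+o(1)}$ whenever $q_-=q_+=q$. For example, $\tau^2=q=1/2$ gives $\Gamma(q)\approx0.28$.

## 4. Proof Outline

### 4.1. Upper Bounds

Given $u$, the pairs $(W_i,y_i)$ are independent and the index errors are exactly Gaussian. Proposition 7 below converts a lower bound on $\mu$ into a bound on the link error. The required lower bound on $\mu$ is the following.

**Proposition 3.** *Under Assumptions 1–3,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\ \sup_{P\in\mathcal P:\,d(P,P_0)\le\eta}\ \sup_\beta\ \mathbb E(\sqrt{q_-}-\mu)_+=0.$$

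### 4.2. Lower Bounds

We draw $\beta$ uniformly from the sphere, which makes the observations dependent. The first tool bounds the Fisher information of such a mixture by the contribution of a single observation.

**Proposition 4.** *Let $\beta$ have any prior, and let $D_1,D_2,\dots$ be i.i.d. given $\beta$. Let $s_i=s(\beta,D_i)$ be square integrable with $\mathbb E[s_i\mid\beta]=0$. Put*
$$J_N=\mathbb E\Big(\sum_{i\le N}\mathbb E[s_i\mid D_{[N]}]\Big)^2,\qquad A_N=\mathbb E\big(\mathbb E[s_1\mid D_{[N]}]\big)^2.$$
*Then $J_n\le2N^2A_N/(N-n)$ for all $N>n$.*

In our application, $A_N$ is controlled by the inner product of two posterior draws. The second tool bounds its tail.

**Proposition 5.** *Let $Q_0$ be a channel on a finite alphabet with $\alpha(Q_0)>0$, and let $q_+(Q_0,\kappa)<r<1$. There is $\delta>0$ with the following property. Let $Q_n$ be channels on the same alphabet, with probabilities uniformly bounded away from zero and $\mathrm{tv}(Q_n,Q_0)\to0$. Draw $\beta$ uniformly, take $N=\lfloor(1+\delta)n\rfloor$ observations from $Q_n$, and let $\beta'$ be a posterior draw. Then, for some $c>0$ and all large $n$,*
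$$\mathbb P(|\beta^\top\beta'|>r)\le e^{-cn}.$$

Fix two letters $y_-<y_+$. Let $Q_0[\Delta]$ be obtained from $Q_0(\cdot\mid x)$ by moving the signed mass $\Delta(x)/(y_+-y_-)$ from $y_-$ to $y_+$. Its link is $g_{Q_0}+\Delta$.

**Theorem 6.** *Let $Q_0$ be a channel on a finite alphabet, with $\alpha(Q_0)>0$ and probabilities bounded away from zero. Suppose that $\|\Delta_n\|_\infty\to0$, and that $n\Psi_r(\Delta_n)\to0$ for some $r\in(q_+(Q_0,\kappa),1)$. For uniform $\beta$, the total variation distance between the laws of the $n$ observations under $Q_0$ and $Q_0[\Delta_n]$ tends to zero.*

The first power of $n$ is essential. Changing one observation at a time and adding total variation distances would require $n^2\Psi_r(\Delta_n)\to0$. That would lose a factor $2^{m/2}$ in Theorem 1 and a factor two in the exponent of Theorem 2.

## 5. Other Designs of the Pilot Estimator

The search in Section 2.1 takes exponential time. The remaining steps accept any pilot, such as a normalized ridge estimator, with the following guarantee.

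**Proposition 7.** *Let $u$ be any unit vector computed from $\mathcal I_0\cup\mathcal I_1$. Fix $q_0\in(0,1)$ and $\varepsilon>0$. Outside an event whose probability tends to zero uniformly over $\mathcal P$ and $\beta$, the inequality $u^\top\beta\ge\sqrt{q_0}$ implies*
$$\sup_{[a,b]}|\hat g-g_P|\le\begin{cases}(1+\varepsilon)e_n(q_0)&\text{in the smooth case},\\ n^{-\Gamma(q_0)+\varepsilon}&\text{in the analytic case}.\end{cases}$$

For instance, (5) below shows that $u\propto v(\mathcal I_0)$ has $\mu\to\alpha/(\alpha^2+\kappa\mathbb Ey^2)^{1/2}$ in probability at each fixed channel. This inexpensive pilot already gives the rate of Sawaya et al. (2024) without their independence hypothesis.

## 6. Conclusion and Discussion

The Bayes-optimal overlap determines the exact local difficulty of link estimation. It fixes the constant for smooth links and the exponent for analytic ones.

The upper bounds assume a known covariance and smoothness slightly beyond $[a,b]$, and the optimal pilot is not computationally efficient. The bounds do not meet at the countably many $\kappa$ with $q_-<q_+$. As in Sawaya et al. (2024), the conditional law of the response is unknown. For nonbinary responses, a known noise law would define a smaller model, to which our lower bounds need not apply.

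## Appendix A. Auxiliary Results

### A.1. The Variational Problem

**Lemma 8.** *Let $I_P(1)<\infty$.*

*(a) The maximizers $q_\pm(P,\kappa)$ exist and coincide for all but countably many $\kappa$. They are positive if $\alpha(P)>0$ and $\mathbb Ey^2<\infty$.*

*(b) If $\kappa_k\to\kappa$ and $I_{P_k}\to I_P$ pointwise on $[0,1]$, then all limit points of $q_\pm(P_k,\kappa_k)$ lie in $[q_-(P,\kappa),q_+(P,\kappa)]$.*

*(c) The convergence of $I_{P_k}$ holds if the outputs of $P_k$ are randomized functions of $y$ that converge to $y$ in probability. It also holds if $\mathrm{tv}(P_k,P)\to0$ on a fixed finite alphabet.*

*Proof.* Put $V_q=\sqrt qZ+\sqrt{1-q}Z'$. By data processing, $I(y;V_q)$ and $I(Z;V_q\mid y)$ are nondecreasing in $q$. Their sum is $-\frac12\log(1-q)$, so the functions $I_P$ are equicontinuous on compact subsets of $[0,1)$. Since $\Phi_{P,\kappa}(0)=0$, a bound on $I_P(1)/\kappa$ confines the maximizers to such a subset. This proves existence and (b).

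As $q+\log(1-q)$ is strictly decreasing, $q_+(P,\kappa')\le q_-(P,\kappa)$ whenever $\kappa'>\kappa$. The intervals $(q_-,q_+)$ are therefore disjoint, and only countably many are nonempty. The Gaussian entropy bound, applied to the residual of $V_q$ after linear regression on $y$, gives $I_P(q)\ge q\alpha^2/(2\mathbb Ey^2)$. The other term of $\Phi_{P,\kappa}$ is $O(q^2)$, which proves positivity.

The first claim of (c) follows from data processing and the lower semicontinuity of mutual information. The second follows from the continuity of entropy on a finite alphabet. ∎

### A.2. Posterior Draws and Lists

We use the following special case of a published theorem.

**Lemma 9** (Barbier et al., 2019, Theorem 2 and equation (7)). *Let $Q$ be a step channel. The following holds for almost every $\kappa'>0$, with $q'=q_\pm(Q,\kappa')$. Suppose $p/N\to\kappa'$, $\tilde\beta\sim\mathcal N(0,I_p/p)$ and $\tilde y_i\sim Q(\cdot\mid\tilde\beta^\top X_i)$ for $i\le N$. Then a posterior draw $\tilde\beta'$ satisfies $|\tilde\beta^\top\tilde\beta'|\to q'$ in probability.*

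Their hypotheses hold because the output is discrete and can be generated by an almost everywhere continuous function of the index and a uniform variable. Their potential reduces to $\Phi_{Q,\kappa'}/\kappa'$ plus a constant, because
$$\inf_{t\ge0}\tfrac12\{t-\log(1+t)-tq\}=\tfrac12\{q+\log(1-q)\}.$$
We call this experiment the *Gaussian-prior model*, and call such $\kappa'$ *regular*.

*Relabelling.* In that model, $\beta=\tilde\beta/\|\tilde\beta\|$ is uniform and independent of $\|\tilde\beta\|$, which tends to one in probability. Suppose $\mathrm{tv}(Q',Q)\le\gamma/2$ on a common alphabet $\mathcal A$. Couple $y_i\sim Q'(\cdot\mid\beta^\top X_i)$ maximally with $\tilde y_i$. Given $\|\tilde\beta\|$, the number of disagreements is binomial with success probability at most $\gamma/2+o_p(1)$. So at most $\gamma N$ labels differ, with probability tending to one uniformly in $Q'$.

For $\gamma<1/2$, a Hamming ball of radius $\gamma N$ has at most $e^{N\varpi(\gamma)}$ elements, where
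$$\varpi(\gamma)=\gamma\log(|\mathcal A|/\gamma)-(1-\gamma)\log(1-\gamma)\to0\quad\text{as }\gamma\to0.$$

**Lemma 10.** *Take $n'$ observations from (1) with $|y|\le M$, $\mathbb Ey^2\le B$ and $\alpha>0$. Let $\mathcal L$ be an independent list of at most $s$ unit vectors, and let $u$ be selected from it on these observations. Then*
$$\mathbb E\Big[\max_{w\in\mathcal L}w^\top\beta-u^\top\beta\Big]\le\frac{2\{M+\sqrt{2B\log(2s)}\}}{\alpha\sqrt{n'}}.$$

*Proof.* Given the indices $Z_i$ and the responses,
$$v\sim\mathcal N\Big(\frac{\sum y_iZ_i}{n'}\beta,\ \frac{\sum y_i^2}{n'^2}(I_p-\beta\beta^\top)\Big).\tag{5}$$
The loss is at most $(2/\alpha)\max_{w\in\mathcal L}|w^\top(v-\alpha\beta)|$. Use $\operatorname{Var}(yZ)\le M^2$ and the bound on the expected maximum of Gaussian variables. ∎

Under Assumption 1, $|\mathbb E[(y-\bar y)Z]|\le B^{1/2}(3B/M^2)^{1/4}$ in the smooth case, and $\bar y=y$ in the analytic case. Thus $\bar\alpha:=\mathbb E[\bar yZ]\ge1/(2B)$ for large $n$, and Lemma 10 applies uniformly to the clipped responses.

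### A.3. Hermite Functions

We use the standard bounds $\|h_k\|_1\le C(k+1)^{1/2}$ and $\|h_k^{(j)}\|_\infty\le C_j(k+1)^{j/2}$ for $j\ge0$.

**Lemma 11.** *Consider the basis at $q$.*

*(a) For bounded $f$,*
$$\mathbb E[U_{\sqrt q}f(Z)\,U_{\sqrt q}\psi_k(Z)]=\nu_k\langle f,\psi_k\rangle,\qquad\Psi_q(f)=\sum_k\nu_k\langle f,\psi_k\rangle^2.$$

*(b) For $\chi\in C_c^\infty(\mathbb R)$ and $A\in\mathbb N$,*
$$|\langle\chi e^{\mathrm i\xi\cdot},\psi_k\rangle|\le C_{A,\chi}\Big(\frac{\omega^4+|\xi|}{|\lambda_k-\xi^2|}\Big)^A.$$

*(c) Let $q\le\tau^2<1$, $t=\omega^2(1-\tau^2)$ and $\zeta=(1-t)/(1+t)$. Then $\zeta=e^{-2\theta\Gamma(q/\tau^2)}$ and*
$$U_\tau\psi_k(x)=\zeta^{k/2}w(x)h_k(c_*x),$$
*where $w$ and $c_*$ do not depend on $k$. For fixed $\tau$, the quantities $\zeta$, $1-\zeta$, $c_*$ and $w|_{[a,b]}$ are bounded away from zero and infinity, uniformly in $q$.*

*Proof.* Mehler's formula reads
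$$\sum_ks^kh_k(x)h_k(x')=\frac1{\sqrt{\pi(1-s^2)}}\exp\Big(-\frac{(1+s^2)(x^2+x'^2)-4sxx'}{2(1-s^2)}\Big).$$
For $s=e^{-\theta}$ we have $q=2s/(1+s^2)$ and $\omega^2=(1+s^2)/(1-s^2)$. Hence $\sum_k\nu_k\psi_k(x)\psi_k(x')$ is the standard bivariate normal density with correlation $q$. The series converges in $L^1$, which proves (a).

The operator $\mathcal H=-\partial_x^2+\omega^4x^2$ satisfies $\mathcal H\psi_k=\lambda_k\psi_k$ and
$$(\mathcal H-\xi^2)(\chi e^{\mathrm i\xi x})=(-\chi''-2\mathrm i\xi\chi'+\omega^4x^2\chi)e^{\mathrm i\xi x}.$$
Iterating $A$ times and pairing with $\psi_k$ proves (b).

For (c), a Gaussian integral shows that $U_\tau$ maps $x\mapsto\exp(2\omega xz-z^2-\omega^2x^2/2)$ to
$$x\mapsto(1+t)^{-1/2}\exp\Big(\frac{2\omega\tau xz}{1+t}-\zeta z^2-\frac{\omega^2\tau^2x^2}{2(1+t)}\Big).$$
Comparing powers of $z$ in the generating function of the Hermite polynomials gives the formula, with
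$$c_*=\frac{\omega\tau}{(1+t)\sqrt\zeta},\qquad w(x)=\sqrt{\frac\omega{1+t}}\exp\Big(\frac{c_*^2x^2}2-\frac{\omega^2\tau^2x^2}{2(1+t)}\Big).$$
The uniform bounds follow from $1-\tau^2\le t\le\sqrt{(1-\tau^2)/(1+\tau^2)}$. ∎

## Appendix B. Proofs of the Results

### B.1. Proof of Proposition 3

The procedure is equivariant in law under rotations, so we may take $\beta$ uniform. Fix $\varepsilon\in(0,q_-)$. By Lemma 8, there are $k$, a rational $\delta\in(0,1/2)$ and $\gamma_0\in(0,1/2)$ such that
$$q_-(Q,\kappa')>q_--\varepsilon$$
for all channels $Q$ on $\mathcal A_k$ with $\mathrm{tv}(Q,P_0^{[k]})\le\gamma_0$ and all $\kappa'\in[\kappa,\kappa/(1-2\delta)]$. Choose, in this order:

- a rational $\gamma\le\gamma_0$ with $\varpi(\gamma)\le\delta\varepsilon^2$;
- a step channel $Q$ with $\mathrm{tv}(Q,P_0^{[k]})\le\gamma/4$;
- a regular $\kappa'\in(\kappa/(1-\delta),\kappa/(1-2\delta))$, with overlap $q'$;
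- an integer $\ell$ with $q'^2/(q'+1/\ell)>q_--\varepsilon$.

For large $n$ this template is run, and $N=\lfloor p/\kappa'\rfloor\le(1-\delta)n$.

Let $d(P,P_0)\le\gamma/(4k)$. By (2), $\mathrm{tv}(P^{[k]},Q)\le\gamma/2$. Imagine that posterior draws are generated for all label vectors, independently given the covariates. By relabelling, the template uses those attached to the labels $\tilde y$ of the Gaussian-prior model, with probability tending to one.

By Lemma 9, these $\ell$ draws and $\tilde\beta$ have norms tending to one and pairwise inner products of modulus $q'+o_p(1)$. Give each draw the sign of its inner product with $\tilde\beta$. The resulting sum has cosine at least $q'/\sqrt{q'+1/\ell}-o_p(1)$ with $\beta$. These statements are uniform in $P$.

The list has at most $n2^\ell e^{n\varpi(\gamma)}$ elements. By Lemma 10, selection within the template loses at most $C\varepsilon+o(1)$ in expectation, where $C$ depends only on $B$. Selection among the templates loses $o(1)$. Hence
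$$\mathbb E(\sqrt{q_--\varepsilon}-\mu)_+\le C\varepsilon+o(1)$$
uniformly on this neighborhood. Let $\varepsilon\downarrow0$. ∎

### B.2. Proof of Proposition 7 and of the Upper Bounds

**Step 1: Coefficient errors.** The vectors $v(\mathcal I_2)$ and $v(\mathcal I_3)$ are independent of each other and of $u$. Each has mean $\bar\alpha\beta$ and covariance at most $M^2I_p/n_0$. Their inner product therefore has mean $\bar\alpha^2$ and variance at most $2\bar\alpha^2M^2/n_0+pM^4/n_0^2$. By Chebyshev's inequality, it suffices to work conditionally on values of $(u,\hat\mu)$ with
$$\mu\ge\sqrt{q_0},\qquad|\hat\mu-\mu|\le n^{-1/2}(\log n)^C.$$
Since $\hat\rho\le1-\iota_n$, the basis at $\hat\rho^2$ then satisfies
$$\omega^4\le1/\iota_n,\qquad\sqrt{\iota_n}\le\theta\le C,\qquad c\log n\le K\le(\log n)/\sqrt{\iota_n}.\tag{6}$$

In the smooth case let $f(x)=\mathbb E[\bar y\mid Z=x]$, and in the analytic case let $f$ be as in Assumption 2. Then $|f|\le M$ and $\mathbb E[\bar y_i\mid W_i]=U_\rho f(W_i)$, where $\rho=\tau(1-\iota_n)\mu$. Put $c_k=\langle f,\psi_k\rangle$.

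Lemma 11(a) gives $\mathbb E(U_{\hat\rho}\psi_k(Z))^2=\nu_k$, so $\operatorname{Var}\hat c_k\le M^2/(n_0\nu_k)$. Consider $\nu_k^{-1}\mathbb E[f(Z_1)U_{\hat\rho}\psi_k(Z_2)]$ as a function of the correlation $t$ of $(Z_1,Z_2)$. It equals $\mathbb E\hat c_k$ at $t=\rho$ and $c_k$ at $t=\hat\rho$. Between these points, the Fisher information for $t$ is $(1+t^2)/(1-t^2)^2\le2/\iota_n^2$. By Cauchy–Schwarz,
$$|\mathbb E\hat c_k-c_k|\le\sqrt2M\nu_k^{-1/2}|\hat\rho-\rho|/\iota_n.$$
Combining the bias and the variance gives
$$\mathbb E|\hat c_k-c_k|\le n^{-1/2}e^{k\theta/2}(\log n)^C.\tag{7}$$

**Step 2: The smooth case.** Write $g=g_P$. On $[a,b]$,
$$\hat g-g=\mathcal S_T(\chi(\check f-f))+\mathcal S_T(\chi(f-g))+\{\mathcal S_T(\chi g)-\chi g\}.\tag{8}$$
We have $\|\mathcal S_Th\|_\infty\le CT\sup_{|\xi|\le T}|\mathcal Fh(\xi)|$. Also, (6) gives $c\log n\le T^2\le3(\log n)/\iota_n$.

By Lemma 11(b), the Hermite expansion of $\chi e^{-\mathrm i\xi\cdot}$ converges in $L^1$. Therefore
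$$|\mathcal F[\chi(\check f-f)](\xi)|\le\|\chi\|_2\sum_{k\le K}|\hat c_k-c_k|+M\sum_{k>K}\|\psi_k\|_1\,|\langle\chi e^{-\mathrm i\xi\cdot},\psi_k\rangle|.$$
By (7), the first sum has expectation at most $n^{-\iota_n/2}(\log n)^C$. For $k>K$ and $|\xi|\le T$, we have $\lambda_k-\xi^2\ge\iota_n\lambda_k$. By (6), the ratio in Lemma 11(b) is then at most $k^{-1/4}$ for large $n$. So the first term of (8) is $O_p((\log n)^{-A})$ for every $A$.

On $\Omega$ we have $|f-g|\le B/M$ almost everywhere. The second term of (8) is thus $O(T/M)=o(T^{-m})$.

For the third term, comparing Fourier transforms gives
$$\chi g(x)-\mathcal S_T(\chi g)(x)=T^{-m}\int G(t)\,(\chi g)^{(m)}(x-t/T)\,dt.$$
The bounds $|g|\le\sqrt B$ and $|g^{(m)}|\le L$ on $\Omega$ control all intermediate derivatives. Hence $(\chi g)^{(m)}$ is bounded uniformly over $\mathcal P$, and its modulus is at most $L$ near $[a,b]$. The third term is therefore at most $(F_mL+o(1))T^{-m}$.

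Finally, $T^2=(1+o(1))\log n/\Lambda(\hat\rho^2)$, the function $\Lambda$ is decreasing, and $\hat\rho^2\ge q_0-o(1)$. This proves the first bound.

**Step 3: The analytic case.** The numbers $U_\tau\psi_k(x)$ are the Hermite coefficients of the $\mathcal N(\tau x,1-\tau^2)$ density. They decay geometrically by Lemma 11(c), so that expansion converges in $L^1$ and $g_P=\sum_kc_kU_\tau\psi_k$. Since $|c_k|\le C(k+1)^{1/2}$, inequality (7) yields
$$\mathbb E\sup_{[a,b]}|\hat g-g_P|\le(\log n)^C\Big\{n^{-1/2}\sum_{k\le K}(\zeta e^\theta)^{k/2}+\zeta^{K/2}\Big\}.$$
Here $\zeta e^\theta\ge1$ because $\Gamma\le1/2$, and $e^{K\theta}\le n$. The right side is at most $(\log n)^C\zeta^{K/2}\le n^{-\Gamma(q_0)+o(1)}$. Markov's inequality completes the proof of Proposition 7.

The upper bounds in Theorems 1 and 2 follow by taking $q_0<q_-$ close to $q_-$, and bounding $\mathbb P(\mu<\sqrt{q_0})$ with Proposition 3. ∎

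### B.3. Proof of Proposition 4

Fix $j\ge2$, and put
$$\xi_i=\mathbb E[s_i\mid D_{[j]}],\qquad\xi_1'=\mathbb E[s_1\mid D_{[j]\setminus\{2\}}],\qquad\xi_2'=\mathbb E[s_2\mid D_{[j]\setminus\{1\}}].$$
Each $s_i$ has mean zero given the other observations, so $\mathbb E\xi_1'\xi_2=\mathbb E\xi_1\xi_2'=0$. Given $(\beta,D_3,\dots,D_j)$, the variables $\xi_1'$ and $\xi_2'$ are i.i.d., so $\mathbb E\xi_1'\xi_2'\ge0$. Consequently,
$$\mathbb E\xi_1\xi_2\le\mathbb E(\xi_1-\xi_1')(\xi_2-\xi_2')\le\mathbb E(\xi_1-\xi_1')^2=A_j-A_{j-1}.$$
Exchangeability now gives $J_j\le jA_j+j^2(A_j-A_{j-1})$.

Both $J_j$ and $A_j$ are second moments of martingales in $j$, and hence are nondecreasing. Averaging over $n<j\le N$ gives
$$J_n\le NA_N+\frac{N^2A_N}{N-n}\le\frac{2N^2A_N}{N-n}.\qquad∎$$

### B.4. Proof of Proposition 5

Fix $q_+(Q_0,\kappa)<r_1<r_2<r$. By Lemma 8, there are $\delta,\gamma_0\in(0,1/2)$ such that
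$$q_+(Q,\kappa')<r_1,\qquad\alpha(Q)>\alpha(Q_0)/2$$
for all $Q$ on the same alphabet with $\mathrm{tv}(Q,Q_0)\le\gamma_0$ and all $\kappa'\in[\kappa/(1+3\delta),\kappa]$.

**Step 1: Short lists do not improve the overlap.** We claim that there is $\varepsilon>0$ such that every randomized list $\mathcal L$ of at most $e^{\varepsilon n}$ unit vectors, computed from the $N$ observations, satisfies
$$\limsup_n\ \mathbb E\max_{w\in\mathcal L}w^\top\beta\le\sqrt{r_2}.\tag{9}$$
Given $\varepsilon$, choose $\gamma\le\gamma_0$ with $\varpi(\gamma)\le\varepsilon$. Choose a step channel $Q$ with $\mathrm{tv}(Q,Q_0)\le\gamma/4$, and a regular $\kappa'\in(\kappa/(1+3\delta),\kappa/(1+2\delta))$.

Consider the Gaussian-prior model with $\lfloor p/\kappa'\rfloor\ge N+\delta n$ observations. Run the list procedure on each label vector within Hamming distance $\gamma N$ of the first $N$ labels, and pool the outputs. The pool has at most $e^{3\varepsilon n}$ elements. By relabelling, it contains the list computed from the coupled $Q_n$-sample, with probability tending to one.

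Select $u$ from the pool on the remaining observations, without clipping. Lemma 10, applied conditionally on $\tilde\beta$, gives
$$\mathbb E\max_{w\in\mathcal L}w^\top\beta\le\mathbb Eu^\top\beta+C\sqrt{\varepsilon/\delta}+o(1),$$
where $C$ depends only on $Q_0$. Let $D$ be the data of the Gaussian-prior model, and let $\beta''$ be a normalized posterior draw in that model. By Lemma 9,
$$\mathbb Eu^\top\beta\le\big(\mathbb E\|\mathbb E[\beta\mid D]\|^2\big)^{1/2}=(\mathbb E\beta^\top\beta'')^{1/2}\le\sqrt{r_1}+o(1).$$
A sufficiently small $\varepsilon$ gives (9).

**Step 2: An exponential bound.** Return to the experiment in the proposition, with data $D$. Choose $\ell\ge2$ such that $t:=\sqrt r-2/(\ell\sqrt r)>\sqrt{r_2}$. Let $w$ be the normalized sum of $\ell-1$ independent posterior draws, and put
$$S=\log\mathbb P(w^\top\beta\ge t\mid\beta,D).$$
Let $c_0>0$ be a lower bound for the channel probabilities. Replacing one observation multiplies the posterior density by a factor in $[c_0^2,c_0^{-2}]$. So $S$ is finite and changes by at most $2\ell\log(1/c_0)$. By rotation invariance, $\mathbb E[S\mid\beta]=\mathbb ES$. McDiarmid's inequality, applied given $\beta$, yields
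$$\mathbb P(|S-\mathbb ES|>\varepsilon n/6)\le2e^{-cn}.\tag{10}$$

Suppose that $\mathbb ES\ge-\varepsilon n/3$ along a subsequence. Then $S\ge-\varepsilon n/2$ with probability tending to one. A list of $\lfloor e^{\varepsilon n}\rfloor$ conditionally independent copies of $w$ would contain a vector of cosine at least $t$, again with probability tending to one. This contradicts (9).

Thus $\mathbb ES<-\varepsilon n/3$ for large $n$, and (10) gives
$$\mathbb Ee^S\le e^{-\varepsilon n/6}+2e^{-cn}.\tag{11}$$

**Step 3: From pairs to sums.** Given $D$, let $\pi$ be the probability that two posterior draws have inner product of modulus greater than $r$. One of the relations "inner product $>r$" and "inner product $<-r$" has probability at least $\pi/2$.

Take two independent groups of $\ell$ draws. By two applications of Jensen's inequality, all $\ell^2$ cross pairs satisfy that relation with probability at least $(\pi/2)^{\ell^2}$. On this event, the group averages have inner product of modulus greater than $r$. So one average has norm greater than $\sqrt r$.

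Some member of that group has cosine greater than $\sqrt r$ with the average. Deleting this member moves the normalized average by at most $2/(\ell\sqrt r)$. Hence one of the $2\ell$ draws has cosine at least $t$ with the sum of the others in its group.

Given $D$, the vector $\beta$ is itself a posterior draw. A union bound therefore gives
$$(\pi/2)^{\ell^2}\le2\ell\,\mathbb E[e^S\mid D].$$
By Jensen's inequality, $\mathbb E\pi\le2(2\ell\,\mathbb Ee^S)^{1/\ell^2}$, and (11) completes the proof. ∎

### B.5. Proof of Theorem 6

For $t\in[0,1]$, put $Q_{n,t}=Q_0[t\Delta_n]$ and $s_i=\partial_t\log Q_{n,t}(y_i\mid\beta^\top X_i)$. The quantity $J_n(t)$ of Proposition 4 is the Fisher information for $t$ after $\beta$ is integrated out. By Cauchy–Schwarz, the total variation distance is at most $\frac12\int_0^1\sqrt{J_n(t)}\,dt$. It suffices to show that $J_n(t_n)\to0$ for every sequence $t_n$.

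Take $\delta$ and $N$ from Proposition 5, applied to $Q_{n,t_n}$. Let $\Pi$ be the posterior given observations $2,\dots,N+1$. By Bayes' formula,
$$\big|\mathbb E[s_1\mid D_{[N+1]}]\big|=\frac{|\int\partial_tQ_{n,t_n}(y_1\mid w^\top X_1)\,\Pi(dw)|}{\int Q_{n,t_n}(y_1\mid w^\top X_1)\,\Pi(dw)}\le C\Big|\int\Delta_n(w^\top X_1)\,\Pi(dw)\Big|.$$
Since $X_1$ is independent of $\Pi$, this gives $A_{N+1}\le C\,\mathbb E\Psi_R(\Delta_n)$, where $R$ is the inner product of two draws from $\Pi$.

The function $R\mapsto\Psi_R(\Delta_n)$ is a power series whose coefficients are the squared Hermite polynomial coefficients of $\Delta_n$. It is therefore at most $\Psi_r(\Delta_n)$ when $|R|\le r$. Propositions 4 and 5 now give
$$J_n(t_n)\le CnA_{N+1}\le Cn\big\{\Psi_r(\Delta_n)+\|\Delta_n\|_\infty^2e^{-cn}\big\}\to0.\qquad∎$$

### B.6. Proof of the Lower Bound in Theorem 1

**Step 1: A nearby channel with a finite alphabet.** Fix $j_0$ distinct points $x_j\in[a,b]$, and fix $y_-<y_+$ in $\mathcal Y$. For $k\in\mathbb N$, let $\mathcal O\subset\Omega$ be a union of disjoint open intervals around the $x_j$, of total length at most $1/k$.

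Let $g_k$ have the same derivatives of order less than $m$ as $g_{P_0}$ at $x_1$, and let
$$g_k^{(m)}=g_{P_0}^{(m)}1_{\Omega\setminus\mathcal O}.$$
Then $g_k-g_{P_0}=O(1/k)$ in $C^{m-1}(\Omega)$.

Partition $\mathbb R$ into the two rays outside $[-k,k]$ and intervals of length $1/k$. Given $y\sim P_0(\cdot\mid Z)$, let $y^\circ$ be a point of $\mathcal Y$ of least modulus in the closure of the cell containing $y$. Then
$$|y^\circ|\le|y|,\qquad|y^\circ-y|\le(1+y^2)/k.$$
In particular, $g^\circ(x)=\mathbb E[y^\circ\mid Z=x]$ satisfies $g_k-g^\circ=O(1/k)$ on $\Omega$. Here and below, kernels may be redefined on null sets of indices.

Put $w_k=k^{-1/2}$ and
$$\pi_k(x)=\frac12+\frac{(1-2w_k)(g_k-g^\circ)(x)}{w_k(y_+-y_-)}1_\Omega(x)=\frac12+O(k^{-1/2}).$$
Define the channel $Q_k$ by the following mixture.

- With probability $1-2w_k$, output $y^\circ$.
- With probability $w_k$, output an independent draw from the marginal law of $y^\circ$.
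- With probability $w_k$, output $y_+$ or $y_-$, with probabilities $\pi_k(x)$ and $1-\pi_k(x)$.

For each large $k$, this channel has a finite alphabet and probabilities bounded away from zero. Its link on $\Omega$ is $(1-2w_k)g_k$ plus a constant. Moreover $d(Q_k,P_0)\to0$, and $Q_k$ eventually satisfies Assumption 1 with a constant smaller than $B$.

Conditioning on the mixture component changes mutual information by at most the entropy of the mixing weights. Thus $I_{Q_k}(q)=(1-2w_k)I(y^\circ;V_q)+o(1)$, with $V_q$ as in Lemma 8. By that lemma, for any $r\in(q_+,1)$ we may fix $k$ so large that also
$$q_+(Q_k,\kappa)<r,\qquad d(Q_k,P_0)<\eta.$$

**Step 2: Perturbations.** Fix $\varepsilon'\in(0,1)$. Use the basis at $r$, with $K=\lceil(\log n)/\theta\rceil$ and $T^2=(1+\varepsilon')\lambda_K$.

Let $\mathcal E$ be the Euler spline: the $2\pi$-periodic function of mean zero whose $m$th derivative is a translate of $\operatorname{sgn}\sin$. Position it so that $\mathcal E(0)=F_m$. Its Fourier series converges absolutely and contains only odd frequencies.

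Choose smooth $\chi_j$ with values in $[0,1]$, compactly supported in the $j$th interval of $\mathcal O$, with $\chi_j(x_j)=1$. For $\sigma\in\{\pm1\}^{j_0}$, put
$$f_\sigma(x)=(1-\varepsilon')LT^{-m}\sum_j\sigma_j\chi_j(x)\,\mathcal E(T(x-x_j)),\qquad\Delta_\sigma=f_\sigma-\sum_{i\le K}\langle f_\sigma,\psi_i\rangle\psi_i.$$
For $|\xi|\ge T$ and $i\le K$, we have $\xi^2-\lambda_i\ge\xi^2\varepsilon'/(1+\varepsilon')$. Apply Lemma 11(b) to each term of the Fourier series of $\mathcal E$. It follows that $\Delta_\sigma-f_\sigma$ and its first $m$ derivatives are $O(T^{-A})$ uniformly on $\mathbb R$, for every $A$. Hence
$$\|\Delta_\sigma\|_\infty\to0,\qquad|\Delta_\sigma^{(m)}|\le(1-\varepsilon')L\,1_{\mathcal O}+o(1).$$

The $m$th derivative of the link of $Q_k$ vanishes on $\mathcal O$, and has modulus at most $(1-2w_k)L$ on the rest of $\Omega$. For large $n$, every $Q_k[\Delta_\sigma]$ therefore belongs to $\mathcal P$ and lies within distance $\eta$ of $P_0$. By Lemma 11(a),
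$$\Psi_r(\Delta_\sigma)=\sum_{i>K}\nu_i\langle f_\sigma,\psi_i\rangle^2\le n^{-1}\|f_\sigma\|_2^2=o(1/n).$$

**Step 3: Testing.** Take $\beta$ uniform. By Theorem 6, the $2^{j_0}$ data laws are all within $o(1)$ of a common law in total variation. Distinct links differ at some $x_j$ by at least
$$2\big\{(1-\varepsilon')(1+\varepsilon')^{-m/2}-o(1)\big\}e_n(r).$$
This exceeds $2(1-\varepsilon)e_n(q_+)$ if $\varepsilon'$ and $r-q_+$ were chosen small enough.

The events that $\tilde g$ is within $(1-\varepsilon)e_n(q_+)$ of the respective links are then disjoint. One of them has probability at most $2^{-j_0}+o(1)$ under its own law, uniformly in $\tilde g$. The supremum over $\beta$ of the failure probability is at least its average. Since $j_0$ is arbitrary, (4) follows. ∎

### B.7. Proof of the Lower Bound in Theorem 2

Write $g_{P_0}=U_\tau f_0$, and fix $r\in(q_+,1)$. Let $Q$ be the binary channel with link $U_\tau\{s+(1-2s)f_0\}$. For small $s>0$, it satisfies Assumption 1 with a constant smaller than $B$. It also satisfies $d(Q,P_0)<\eta$ and, by Lemma 8, $q_+(Q,\kappa)<r$.

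Use the basis at $\tau^2r$, with $K=\lceil(\log n)/\theta\rceil$. For $j\in[j_0]$, put
$$\Delta_j=\frac j{\log n}\,U_\tau\psi_K.$$
Since $\|\psi_K\|_\infty$ is bounded, $Q[\Delta_j]$ belongs to $\mathcal P$ and lies within distance $\eta$ of $P_0$ for large $n$. By Lemma 11(a),
$$\Psi_r(\Delta_j)=j^2\nu_K/(\log n)^2=o(1/n),$$
so Theorem 6 applies.

Uniformly on compact sets (Szegő, 1975, formula (8.22.8)),
$$h_K(x)=(2/\pi)^{1/2}(2K)^{-1/4}\big\{\cos(\sqrt{2K+1}\,x-K\pi/2)+o(1)\big\}.$$
By Lemma 11(c), distinct links are therefore separated on $[a,b]$ by at least
$$cK^{-1/4}\zeta^{K/2}/\log n=n^{-\Gamma(r)+o(1)}.$$
Choose $r$ with $\Gamma(r)<\Gamma(q_+)+\varepsilon$. The testing argument of Section B.6, with $j_0$ arbitrarily large, completes the proof. ∎

## References

- Ahlswede, R., Gács, P. and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* 34.
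- Akhiezer, N. I. (1956). *Theory of Approximation*. Ungar.
- Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116; arXiv:1708.03395.
- Barbier, J. and Panchenko, D. (2020). Strong replica symmetry in high-dimensional optimal Bayesian inference. arXiv:2005.03115.
- Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
- Butucea, C. and Tsybakov, A. B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.
- Chen, A. Y. and El Alaoui, A. (2026). How abundant are good interpolators? arXiv:2606.06469.
- Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.
- Efromovich, S. (1997). Density estimation for the case of supersmooth measurement error. *J. Amer. Statist. Assoc.* 92.
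- Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. *JMLR* 22; arXiv:1909.03540.
- Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21.
- Kamilov, U., Rangan, S., Fletcher, A. and Unser, M. (2014). Approximate message passing with consistent parameter estimation and applications to sparse learning. *IEEE Trans. Inform. Theory* 60.
- Kővári, T., Sós, V. T. and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloq. Math.* 3.
- Krein, M. G. (1938). On the best approximation of continuous differentiable functions on the whole real axis. *Dokl. Akad. Nauk SSSR* 18.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.
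- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
- Wager, S. (2015). The efficiency of density deconvolution. arXiv:1507.00832.
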